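\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Accuracy of private synthetic data: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boedihardjo, Strohmer and Vershynin showed that private and accurate synthetic data can be produced by reweighting a random subset of the data domain. We give a short proof of their theorem, with the same algorithm, error bound and probability of success. The original argument builds an unbiased estimator of the population, controls its total mass, and then bounds the damage done by normalizing it. We replace these three steps by one application of Markov's inequality. The proof needs fewer hypotheses, and it shows that the size of the random subset may be logarithmic, rather than linear, in the number of statistics to be preserved.
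\end{abstract}

\maketitle

\section{Introduction}

A hospital or a census bureau that cannot publish its records may hope to publish artificial ones instead. Such {\em synthetic data} should reproduce the statistics of the real records while revealing almost nothing about any one of them. For worst-case data, standard cryptographic assumptions rule out doing this efficiently~\cite{UV}.

Boedihardjo, Strohmer and Vershynin~\cite{BSV} found a way around this obstacle when the records are a random sample from a population. They draw candidate records from a public distribution and reweight them by linear programming. Their main theorem says that the result is accurate once there are enough candidates.

This paper gives a simpler proof of that theorem. The only outside result we need is Hoeffding's inequality for ordinary sample means. The proof also gives more: the required number of candidates drops from linear to logarithmic, both in the number of statistics and in the inverse failure probability. Section~\ref{ss:related} compares the argument with earlier ones and names the sources of its ingredients.

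\section{Problem setup and main results}

\subsection{The problem}
We work in the setting of~\cite{BSV}. Records are points of a measurable space $\Omega$. From the true data $X=(x_1,\ldots,x_n)\in\Omega^n$, we must produce synthetic data $Y=(y_1,\ldots,y_k)\in\Omega^k$ by a procedure that is private in the following sense.

\begin{definition}[Differential privacy~\cite{DMNS}]
Two datasets are neighbors if one is obtained from the other by replacing, adding or removing a record. A randomized algorithm $\mathcal{M}$ is $\varepsilon$-differentially private if
$\PP\{\mathcal{M}(X)\in S\}\le e^{\varepsilon}\,\PP\{\mathcal{M}(X')\in S\}$
for all neighbors $X,X'$ and all measurable sets $S$.
\end{definition}

\subsection{Defining accuracy}
Fix a finite nonempty family $\FF$ of measurable {\em test functions} $f:\Omega\to[-1,1]$. We call $Y$ {\em $\delta$-accurate} if
$$
\Big|\frac1k\sum_{i=1}^k f(y_i)-\frac1n\sum_{i=1}^n f(x_i)\Big|\le\delta
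\quad\text{for all } f\in\FF.
$$

\subsection{A statistical framework}
The true records are drawn independently from an unknown probability measure $\nu$. The candidates $z_1,\ldots,z_m$, which form the {\em reduced space} $\Omega^*$, are drawn independently from a known probability measure $\mu$. We assume that $\nu$ has a density $\rho=d\nu/d\mu$. The mismatch between the two measures is quantified by the {\em R\'enyi condition number}
$$
\kappa(\nu\|\mu)=\int\rho^2\,d\mu .
$$

\subsection{Our approach}
The algorithm below searches for the best reweighting of $\Omega^*$. As in~\cite{BSV}, it is therefore enough to exhibit one good reweighting, and this one may depend on $\nu$. So we need weights $w\ge0$ for which all the ratios
\begin{equation}\label{eq:ratio}
\frac{\sum_{i=1}^m w(z_i)f(z_i)}{\sum_{i=1}^m w(z_i)},\qquad f\in\FF,
\end{equation}
are close to the population means $\int f\,d\nu$. The proof in~\cite{BSV} takes $w=\rho$ and estimates the numerator, the denominator, and then the quotient.

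We estimate none of the three. The ratio \eqref{eq:ratio} can exceed a level $a$ only if
$$
\sum_{i=1}^m w(z_i)\big(f(z_i)-a\big)\ge0,
$$
so all that matters is the sign of one sum of independent terms. In particular, the weights need not be unbiased, and their total is irrelevant. We are free to choose them so that an exponential moment of this sum is easy to bound, and we do so by making $\sinh w$ proportional to $\rho$.

\subsection{Algorithm}
Algorithm~\ref{alg} is the method of~\cite{BSV}. The weights $w$ play no part in it.

\begin{algorithm}[ht]
\caption{Private synthetic data~\cite{BSV}}\label{alg}
\begin{flushleft}
{\bf Input:} true data $X$, test functions $\FF$, reduced space $\Omega^*=\{z_1,\ldots,z_m\}$, output size $k$, noise level $\sigma>0$.
\end{flushleft}
\begin{enumerate}
\item[\bf 1.] {\bf Add noise:} Set $u(f)=\frac1n\sum_{i=1}^n f(x_i)+\lambda(f)$ for $f\in\FF$, where the $\lambda(f)$ are independent with the Laplace density $(2\sigma)^{-1}e^{-|t|/\sigma}$.
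\item[\bf 2.] {\bf Reweight:} Among the probability measures $h$ on $\Omega^*$, find a minimizer $h^*$ of $\max_{f\in\FF}\big|\int f\,dh-u(f)\big|$.
\item[\bf 3.] {\bf Bootstrap:} Draw $y_1,\ldots,y_k$ independently from $h^*$.
\end{enumerate}
\begin{flushleft}
{\bf Output:} $Y=(y_1,\ldots,y_k)$.
\end{flushleft}
\end{algorithm}

Step 2 is a linear program in at most $m+1$ variables. Ties may be broken by any measurable rule that sees the true data only through $u$.

\subsection{Privacy and accuracy guarantees}

\begin{theorem}[Privacy]\label{thm:privacy}
Let $\varepsilon,\delta>0$, $0<\gamma<|\FF|$ and $\sigma=\delta/\log(|\FF|/\gamma)$. If $n\ge2(\varepsilon\delta)^{-1}|\FF|\log(|\FF|/\gamma)$, then Algorithm~\ref{alg} is $\varepsilon$-differentially private for every fixed $\Omega^*$.
\end{theorem}

This is \cite[Theorem~2.2]{BSV}. Its proof is the standard one for Laplace noise~\cite{DMNS}, and we include it for completeness. Our contribution concerns accuracy.

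\begin{theorem}[Accuracy]\label{thm:accuracy}
Let $\delta>0$, $\gamma\in(0,1/4)$ and $\sigma=\delta/\log(|\FF|/\gamma)$. Let $x_1,\ldots,x_n$ be i.i.d.\ with law $\nu$ and let $z_1,\ldots,z_m$ be i.i.d.\ with law $\mu$, where $\kappa(\nu\|\mu)\le K$. If
$$
\min(n,k)\ge\delta^{-2}\log(|\FF|/\gamma)
\quad\text{and}\quad
m\ge2K\delta^{-2}\log(|\FF|/\gamma),
$$
then the output of Algorithm~\ref{alg} is $(8\delta)$-accurate with probability at least $1-4\gamma$.
\end{theorem}

Theorem~2.3 of~\cite{BSV} reaches the same conclusion for $m\ge K\delta^{-2}|\FF|/\gamma$. It also assumes that $\delta\le1/2$ and that $\FF$ contains the constant function $1$, both for the sake of the normalization step. Since $2\log t\le t$ for all $t>0$, that theorem is a special case of Theorem~\ref{thm:accuracy}.

For example, let $\Omega=\{0,1\}^p$. The marginals of dimension at most $d$ correspond to the indicators of the subcubes that fix at most $d$ coordinates. There are at most $(2p+1)^d$ of these, so the two theorems give the following.

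\begin{corollary}[Boolean data]
Let $\FF$ be this family of indicators, let $\mu$ be uniform on $\{0,1\}^p$, and let $\varepsilon,\delta,\gamma,\sigma,n,k$ be as in both theorems. Then a reduced space of
$$
m=\Big\lceil 2\kappa(\nu\|\mu)\,\delta^{-2}\big(d\log(2p+1)+\log(1/\gamma)\big)\Big\rceil
$$
random points suffices for Algorithm~\ref{alg} to be $\varepsilon$-differentially private and, with probability at least $1-4\gamma$, $(8\delta)$-accurate on an i.i.d.\ sample from $\nu$.
\end{corollary}

\subsection{Related work}\label{ss:related}

The only proof of the accuracy theorem that we know of is the original one~\cite{BSV}. We keep its outer frame, which compares $h^*$ with an explicit reweighting by the triangle inequality. Lemma~\ref{lem:reweight} below takes the place of both \cite[Lemma~3.3]{BSV} and the normalization argument that follows it. Bojkovic and Loh~\cite{BL} build on the theorem with a privately estimated $\mu$, and their bounds on $m$ remain linear in $|\FF|/\gamma$.

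The closest result to our lemma is due to Liu, Vietri, Steinke, Ullman and Wu \cite[Proposition~4.3]{LVSUW}. They show that a good reweighting exists once $m$ is of order
$$
\big(\delta^{-2}\kappa(\nu\|\mu)+\delta^{-1}\|\rho\|_\infty\big)\log(|\FF|/\gamma).
$$
This is logarithmic in $|\FF|$, but it requires $\rho$ to be bounded. For unbounded $\rho$, Agapiou, Papaspiliopoulos, Sanz-Alonso and Stuart \cite[Theorem~2.1]{APSS} bound the mean squared error of \eqref{eq:ratio} by $4\kappa(\nu\|\mu)/m$, which could be quoted to recover the linear condition on $m$. Both works take $w=\rho$ and, like~\cite{BSV}, control the numerator and the denominator separately. Recently Fuentes et al.~\cite{PRIME} proved a bound of order $\kappa/m$ on the expected excess quadratic loss of a related synthesis method.

The ingredients of our lemma are classical. Rewriting an inequality for a ratio as a linear inequality is Fieller's device~\cite{Fieller}. The convexity bound on the exponential comes from Hoeffding~\cite{Hoeffding}. Catoni~\cite{Catoni} estimates a mean under a variance assumption by damping the observations with a function $\psi$ such that $e^{\pm\psi(t)}\le1\pm t+t^2/2$, and then examining the sign of the damped sum at a fixed level. Our proof follows this pattern, and $\arsinh$ is one such $\psi$. We damp only the weight, so that one probability measure serves all test functions. In a similar way, Catoni and Giulini~\cite{CG} damp only the norm of a random vector.

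Damped importance weights are also well known~\cite{Ionides}, and they give sub-Gaussian estimates of a single mean under a second moment assumption~\cite{MRR,SAAC}. A logarithmic bound on $m$ could also be reached along those lines, by truncating $\rho$, bounding the bias, applying Bernstein's inequality and normalizing. The argument below avoids all four steps.

\section{Proofs}

For a probability measure $\pi$ on $\Omega$, write $\ip{f}{\pi}=\int f\,d\pi$ and $\LL(\pi)=(\ip{f}{\pi})_{f\in\FF}$. Let $\nu_n$ and $h^*_k$ be the empirical measures of $X$ and $Y$. Thus $u=\LL(\nu_n)+\lambda$, the measure $h^*$ minimizes $\|\LL(h)-u\|_\infty$, and the error of $Y$ is $\|\LL(h^*_k)-\LL(\nu_n)\|_\infty$.

\subsection{Privacy}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Replacing a record $x$ by $x'$ changes the average of $f$ by $(f(x')-f(x))/n$. Appending $x$ to $\ell\ge n-1$ records on which $f$ has average $b$ changes it by $(f(x)-b)/(\ell+1)$. So passing to a neighbor moves $\LL(\nu_n)$ by at most $2|\FF|/n$ in the $\ell^1$ norm. The density of $u$ is
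$$
(2\sigma)^{-|\FF|}\exp\big(-\|u-\LL(\nu_n)\|_1/\sigma\big),
$$
and hence it changes at each point by a factor of at most $e^{2|\FF|/(n\sigma)}\le e^\varepsilon$. Now integrate the function $\PP\{Y\in S\mid u\}$, which does not depend on $X$, against the two densities.
\end{proof}

\subsection{Accuracy}

\begin{lemma}[Reweighting the reduced space]\label{lem:reweight}
Let $\delta>0$ and $\kappa(\nu\|\mu)\le K<\infty$, and let $z_1,\ldots,z_m$ be i.i.d.\ with law $\mu$. With probability at least $1-2|\FF|e^{-m\delta^2/(2K)}$, there is a probability measure $h$ on $\{z_1,\ldots,z_m\}$ such that $\|\LL(h)-\LL(\nu)\|_\infty\le2\delta$.
\end{lemma}

\begin{proof}
Define $w\ge0$ by $\sinh w=\delta\rho/K$. Let $h$ give the points $z_i$ masses proportional to $w(z_i)$, or equal masses if all $w(z_i)$ vanish. Fix $f\in\FF\cup(-\FF)$ and put $a=\ip{f}{\nu}+2\delta$. By the union bound, it suffices to show that $\PP\{\ip{f}{h}>a\}\le e^{-m\delta^2/(2K)}$.

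We may assume that $a\le1$, since otherwise the event is empty. Then $g=(f-a)/2$ takes values in $[-1,1]$, and $\int g\rho\,d\mu=\ip{g}{\nu}=-\delta$. By Markov's inequality and independence,
\begin{equation}\label{eq:sign}
\PP\{\ip{f}{h}>a\}
\le\PP\Big\{\sum_{i=1}^m w(z_i)g(z_i)\ge0\Big\}
\le\Big(\int e^{wg}\,d\mu\Big)^m .
\end{equation}
Convexity of $t\mapsto e^{wt}$ on $[-1,1]$ gives $e^{wg}\le\cosh w+g\sinh w$. Moreover, $\cosh w=(1+\sinh^2w)^{1/2}\le1+\frac12\sinh^2w$. Therefore
\[
\int e^{wg}\,d\mu
\le1+\frac{\delta^2}{2K^2}\int\rho^2\,d\mu+\frac{\delta}{K}\int g\rho\,d\mu
\le1-\frac{\delta^2}{2K}
\le e^{-\delta^2/(2K)}. \qedhere
\]
\end{proof}

We recall Hoeffding's inequality \cite[Theorem~2]{Hoeffding}: if $\xi_1,\ldots,\xi_n$ are i.i.d.\ with values in $[-1,1]$, then $\PP\{|\frac1n\sum_i\xi_i-\EE\xi_1|>t\}\le2e^{-nt^2/2}$ for all $t>0$.

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
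With $h$ from Lemma~\ref{lem:reweight}, consider the four bounds
\begin{align*}
\|\LL(h)-\LL(\nu)\|_\infty&\le2\delta, &
\|\lambda\|_\infty&\le\delta,\\
\|\LL(\nu_n)-\LL(\nu)\|_\infty&\le2\delta, &
\|\LL(h^*_k)-\LL(h^*)\|_\infty&\le2\delta.
\end{align*}
The first fails with probability at most $2\gamma$ by the lemma, and the second with probability at most $|\FF|e^{-\delta/\sigma}=\gamma$. By Hoeffding's inequality, applied conditionally on $h^*$ in the last case, each of the other two fails with probability at most $2|\FF|(\gamma/|\FF|)^2\le\gamma/2$. So all four hold with probability at least $1-4\gamma$.

On this event $\|\LL(\nu)-u\|_\infty\le3\delta$, and the minimality of $h^*$ gives
$$
\|\LL(h^*)-u\|_\infty\le\|\LL(h)-u\|_\infty\le5\delta.
$$
Consequently,
\[
\|\LL(h^*_k)-\LL(\nu_n)\|_\infty
\le\|\LL(h^*_k)-\LL(h^*)\|_\infty+\|\LL(h^*)-u\|_\infty+\|\lambda\|_\infty
\le8\delta. \qedhere
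\]
\end{proof}

\begin{remark}[The original hypothesis]
If $m\ge K\delta^{-2}|\FF|/\gamma$, as in~\cite{BSV}, then even the hyperbolic functions can be dropped. Take $w=\rho$. The summands in \eqref{eq:sign} have mean $-\delta$ and variance at most $K$, so by Chebyshev's inequality their sum is nonnegative with probability at most $K/(m\delta^2)\le\gamma/|\FF|$. This is all that the proof of the theorem uses.
\end{remark}

\begin{remark}[The constant $8$]
We allow $2\delta$ for each of the two sampling errors, where Lemma~3.2 in the arXiv version of~\cite{BSV} allows $\delta$. That lemma needs a larger constant. Indeed, take a single test function whose values are fair random signs, $\gamma=e^{-4}$ and $\delta=2/\sqrt n$. As $n\to\infty$, the probability of an error above $\delta$ tends to $\PP\{|N(0,1)|>2\}>0.04>\gamma$. The stated bound $8\delta$ is nevertheless correct, because reweighting costs $2\delta$ in Lemma~\ref{lem:reweight}, against $4\delta$ in~\cite{BSV}.
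\end{remark}

\section{Open problems}

When $\mu=\nu$, the weights in Lemma~\ref{lem:reweight} are constant and $h$ is the empirical measure. The lemma, with $K=1$ and $2\delta$ in place of $\delta$, can therefore replace both uses of Hoeffding's inequality. The whole accuracy proof then rests on a single estimate, but the error becomes $12\delta$. Is there an equally short estimate that covers all three samples and keeps the constant $8$?

The weights $w$ do not depend on $\FF$, which enters the lemma only through a union bound. It would be interesting to replace $\log|\FF|$ there by a finer measure of complexity, such as the Vapnik--Chervonenkis dimension, by a comparably direct argument that assumes nothing about $\rho$ beyond its second moment.

\end{document}
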